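# Instability Margins against Time-Varying and Nonlinear Perturbations

Claude

*Autonomous unpublished manuscript*

## – periodic all-pass systems and peak gains on vertical lines –

**Abstract—** The robust instability radius (RIR) of an unstable plant is the infimal gain of a stable, linear time-invariant perturbation that stabilizes it. This paper asks what the radius becomes when all causal perturbations are allowed. We obtain three results for strictly proper single-input-single-output plants with no imaginary-axis poles. First, below the new radius some initial state diverges exponentially under every perturbation, while above it a periodic first-order all-pass system achieves any prescribed decay rate. Second, for four or more copies of the plant, coupled through the perturbation, the radius is exactly the reciprocal of the smallest peak gain on a vertical line between the imaginary axis and the rightmost pole. For one copy this number is a lower bound. It is correct up to a factor exponential in the order, and it is exact for plants with real poles and no finite zeros. Third, for one copy with a single peak frequency and all unstable poles on one vertical line, the small-gain bound is exact if and only if the non-strict phase change rate condition of Hara et al. holds, whatever the number of unstable poles.

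**Index Terms—** instability analysis, time-varying perturbation, phase change rate, periodic control, strong stabilization

## I. Introduction

A robustness margin refers to a class of perturbations. For stability, the choice of class hardly matters. The infimal gain that destabilizes a stable system $g$ is $1/\|g\|_{H_\infty}$, whether the perturbation is linear time-invariant (LTI), time-varying or nonlinear [2].

The corresponding margin for instability, the RIR, is motivated by oscillators that rely on an unstable equilibrium [1], [3]. Hara, Kao, Khong, Iwasaki and Hori [1] showed that the phase change rate (PCR) at the peak frequency, together with the number of unstable poles, largely decides whether the RIR equals the small-gain bound $1/\|g\|_{L_\infty}$. Their theory has been extended to discrete time [4] and to networks [5], [6]. All of this work uses LTI perturbations, although the unmodelled part of an oscillator need not be LTI.

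We therefore ask: *what is the instability radius against all causal perturbations?* Earlier results leave two gaps.

*(i) Instability criteria without converses.* Frequency-domain criteria for instability under time-varying and nonlinear feedback are classical [7], [8], and dominance theory applies small-gain arguments on shifted vertical lines [9]. Such arguments give lower bounds. A converse has to stabilize every unstable mode without exceeding the bound.

*(ii) Stabilizers without optimal gain.* A stable LTI stabilizer exists only under the parity interlacing property (PIP) [10], and periodic controllers can evade this obstruction [11]. We know of no result that determines the least gain they need.

This paper makes three contributions.

1. For every plant considered, a periodic all-pass system with one state stabilizes with the same infimal gain as an arbitrary causal perturbation.
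2. The shifted-line criterion is exact for four or more copies of the plant. For one copy we give two-sided bounds.
3. The necessary PCR condition of [1] remains necessary against all causal perturbations. It becomes sufficient when the unstable poles share their real part, with no restriction on their number.

For example, no stable LTI perturbation stabilizes $s/(s-1)^3$, yet the causal radius of this plant equals the small-gain bound. We do not obtain a closed formula for one copy of an arbitrary plant.

Several ideas are adapted from elsewhere. That a single input-output pair obeying a running energy inequality is produced by a causal linear contraction is known from model validation [12]. Reducing the rank of a transition matrix one direction at a time is a familiar device in deadbeat control. Our continuation argument is in the spirit of the spectral controllability theories in [13], [14]. Closing a gap by taking copies of a system parallels the lifting of the structured singular value [15].

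Section II defines the radius, and Section III expresses it through an open-loop steering problem. Section IV states the main results. Section V develops the continuation method, Section VI gives applications, and Section VII proves the theorems. The lemmas are proved in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm and $\partial=d/dt$. ORHP denotes the open right half plane, and $\mathcal{RH}_\infty$ the proper stable real rational functions. The phase of $g(j\omega)$ is $\theta_g(\omega)$.

## II. Causal Instability Radius: Definition and Preliminary Results

Throughout, $g=n/d$, where $n$ and $d$ are coprime real polynomials, $d$ is monic, and $\deg n<\deg d=N$. We assume that $g$ has no imaginary-axis poles and that the largest real part $\alpha$ of a pole is positive. A pole with real part $\alpha$ is called *dominant*.

We represent $m$ copies of $g$ by an $\mathbb R^m$-valued signal $w$:
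$$u=d(\partial)w,\qquad y=n(\partial)w,\qquad x=(w,\dot w,\dots,w^{(N-1)}).$$
This is a controllable and observable realization $\dot x=Ax+Bu$, $y=Cx$ of $gI_m$.

**Definition 1.** A causal map $\Delta$ on locally square integrable $\mathbb R^m$-valued signals has *gain at most* $\rho$ if
$$\int_0^t|\Delta y|^2\le\rho^2\int_0^t|y|^2\quad\text{for all } y \text{ and all } t\ge0.$$
It *stabilizes* if, for every $x(0)$, the loop $u=\Delta y$ has a solution with $x(t)\to0$. The *causal RIR* $\rho_m(g)$ is the infimal gain of a stabilizing $\Delta$.

Let $\rho_*(g)$ be the RIR of [1], that is, the infimum of $\|\delta\|_{H_\infty}$ over internally stabilizing $\delta\in\mathcal{RH}_\infty$. A scalar perturbation can be applied to each channel, so
$$\rho_m(g)\le\rho_1(g)\le\rho_*(g).$$

Call $g$ *single-peaked* if $|g(j\omega)|$ is maximal only at $\omega=\pm\omega_p$, where $\omega_p\ge0$. For such $g$, put
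$$\mu_g=\left|\sin\theta_g(\omega_p)/\omega_p\right|\ \text{ if }\omega_p>0,\qquad \mu_g=0\ \text{ if }\omega_p=0.$$

Theorem 2 of [1] gives the following for single-peaked plants.

- The equality $\rho_*(g)=1/\|g\|_{L_\infty}$ requires $\theta_g'(\omega_p)\ge\mu_g$.
- The strict inequality suffices if there is one unstable pole and $\omega_p=0$, or two unstable poles and $\omega_p>0$.
- The equality fails if $\omega_p>0$ and the number of unstable poles is odd.

Our proofs use one fact from [1, Theorem 3]. If $\|g\|_{L_\infty}=1$, there is a constant or first-order all-pass function $f\in\mathcal{RH}_\infty$ of norm one with
$$f(j\omega_p)g(j\omega_p)=1,\qquad\theta_f'(\omega_p)=-\mu_g.\tag{1}$$
As in [1], we also use the Cauchy–Riemann relation
$$\theta_g'(\omega)=\frac{\partial}{\partial\sigma}\ln|g(\sigma+j\omega)|\Big|_{\sigma=0}.\tag{2}$$

## III. Open-Loop Characterization of the Causal Radius

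### A. Steering with nonnegative energy

Fix a *level* $\rho>0$, and attach to the plant an *energy* $E$ governed by
$$\dot E=\rho^2|y|^2-|u|^2.$$

**Definition 2.** The level $\rho$ is *sufficient* if, from every $x(0)$ and with $E(0)=0$, some square integrable input drives $x$ to zero in finite time while keeping $E\ge0$.

Any level above a sufficient one is also sufficient.

**Proposition 1.** *The radius $\rho_m(g)$ is the infimum of the sufficient levels.*

*Proof.* See Section VII-A. ∎

Let $\mathcal N$ be the set of pairs $(x,E)$ from which $x$ can be driven to zero in finite time with $E>0$ throughout. This set is invariant under $(x,E)\mapsto(cx,c^2E)$ for $c\ne0$. It contains every pair from which it can be reached with $E>0$ throughout.

**Lemma 1.** *The set $\mathcal N$ is open. There is $M>0$ such that $\mathcal N$ contains every pair with $E>M|x|^2$.*

### B. A first-order all-pass system

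For an $\mathbb R^m$-valued function $k(t)$, consider the system with scalar state $z$ given by
$$\dot z=-\tfrac12|k|^2z+\rho\,k^{\mathsf T}y,\qquad u=\rho y-kz.\tag{3}$$
It satisfies
$$\partial(z^2)=\rho^2|y|^2-|u|^2,\tag{4}$$
so it has gain at most $\rho$ when $z(0)=0$. For $m=1$ and constant $k$, it is the all-pass function $\rho(s-a)/(s+a)$ with $a=k^2/2$. For periodic $k$ that is not almost everywhere zero, it is exponentially stable.

## IV. Main Results

### A. Worst-case perturbations

**Theorem 1.** *Let $m\ge1$.*

*(I) If $0\le\rho<\rho_m(g)$, there are $x_0$ and $c,\beta>0$ with the following property. For every perturbation of gain at most $\rho$, every solution from $x_0$ satisfies $|x(t)|\ge ce^{\beta t}$ for $t\ge1$.*

*(II) If $\rho>\rho_m(g)$ and $\beta>0$, there are a periodic, piecewise constant, nowhere zero $k$ and a constant $c$ such that the loop with (3) satisfies*
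$$|(x,z)(t)|\le ce^{-\beta t}|(x,z)(0)|.$$

*Proof.* See Section VII-A. ∎

*Remark 1.* The radius is therefore the same whether stabilization means boundedness, convergence, or exponential decay at a prescribed rate. The theorem gives no estimate of the period or of the overshoot.

### B. Formula and bounds for the radius

Let $\|g\|_\sigma=\sup_\omega|g(\sigma+j\omega)|$, which is infinite if the line contains a pole. The *line bound* is
$$\varrho_\ell(g)=\sup_{0\le\sigma<\alpha}\frac1{\|g\|_\sigma}.$$
By Hadamard's three-lines theorem, $\ln\|g\|_\sigma$ is convex between consecutive real parts of poles. Hence $\varrho_\ell$ is found by at most $N$ scalar convex minimizations.

For $s=\sigma+j\omega$ in the ORHP, put $h=d(s)/n(s)$ and
$$\kappa(s)=\chi+\sqrt{\chi^2+|h|^2},\qquad \chi=\sigma\,|\Im h/\omega|.$$
We set $\chi=0$ when $\omega=0$, and $\kappa=\infty$ at zeros of $g$. The *path bound* is
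$$\varrho_\gamma(g)=\inf_\gamma\ \sup_{0\le\lambda<1}\kappa(\gamma(\lambda)).$$
Here $\gamma$ ranges over continuous paths on $[0,1]$ that start at a dominant pole, lie in the ORHP for $\lambda<1$, and end on the imaginary axis.

**Theorem 2.**

*(I) For every $m$ we have $\rho_m(g)\ge\varrho_\ell(g)$. Moreover,*
$$\rho_m(g)=\varrho_\ell(g)\qquad\text{for } m\ge4.$$

*(II) $\rho_1(g)\le\varrho_\gamma(g)\le\rho_*(g)$.*

*(III) There is an absolute constant $K$ such that $\rho_1(g)\le K^N\varrho_\ell(g)<\infty$.*

*Proof.* See Section VII-B. ∎

*Remark 2.* An LTI stabilizer must move all unstable poles at once. Statement (II) says that, with time variation, the gain needed to move one dominant pole to the axis is enough.

**Corollary 1.** *If $g$ has only real poles and no finite zeros, then for every $m\ge1$,*
$$\rho_m(g)=\max_{0\le\sigma\le\alpha}1/|g(\sigma)|.$$

*Proof.* Here $|d(\sigma+j\omega)|\ge|d(\sigma)|$, so the right-hand side is $\varrho_\ell$. The real segment from $\alpha$ to $0$ shows that $\varrho_\gamma$ is no larger. ∎

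### C. Conditions for exactness of the small-gain bound

**Theorem 3.** *Let $g$ be single-peaked.*

*(I) (Necessity) If $\rho_1(g)=1/\|g\|_{L_\infty}$, then $\theta_g'(\omega_p)\ge\mu_g$.*

*(II) If every unstable pole is dominant, then*
$$\rho_1(g)=1/\|g\|_{L_\infty}\iff\theta_g'(\omega_p)\ge\mu_g.$$

*(III) If every unstable pole is dominant and $m\ge4$, then*
$$\rho_m(g)=1/\|g\|_{L_\infty}\iff\theta_g'(\omega_p)\ge0.$$

*Proof.* See Section VII-C. ∎

*Remark 3.* The proof gives the two sides of the PCR condition an energy interpretation. Up to a common factor, $\theta_g'(\omega_p)$ is the mean of a stored energy along the critical sinusoid, and $\mu_g$ is the amplitude of its ripple. Channels in quadrature cancel the ripple, which accounts for (III).

**Example 1.** Let
$$g(s)=\frac{1-s}{1+s}\cdot\frac{s}{s^2-\frac32s+1}.$$
Then $\omega_p=1$, $\|g\|_{L_\infty}=2/3$, $\theta_g'(1)=1/3$ and $\mu_g=1$. Hence $\rho_4(g)=3/2<\rho_1(g)$. The equality in Theorem 2(I) can therefore fail for one copy.

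**Example 2.** Let $g=1/(s^2-as+b)$ with $a>0$ and $0<2b\le a^2$. For the LTI radius, this is the class left undecided in [1, Example 1]. The peak is at zero, and $\theta_g'(0)=a/b>0$. Corollary 1 covers real poles and Theorem 3(II) covers complex poles. Together they give
$$\rho_1(g)=\max\{b,\ a^2/4-b\}.$$
The small-gain bound $b$ is thus exact if and only if $a^2\le8b$. In particular, the dominance assumption in Theorem 3(II) cannot be dropped.

## V. Continuation of Growing Motions

To show that a level is sufficient, we first let the dominant mode grow. We then lower the growth rate in small steps until the energy is large compared with $|x|^2$, at which point Lemma 1 applies.

A *motion* is a nonzero signal on $\mathbb R$ given by a finite sum
$$w(t)=\Re\sum_i v_ie^{(\sigma+j\omega_i)t},\qquad\sigma>0,\quad v_i\in\mathbb C^m.$$
Its state is denoted by $x_w$, and its energy at level $\rho$ is
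$$E_w(t)=\int_{-\infty}^t\left(\rho^2|y|^2-|u|^2\right).$$
The motion is *$\rho$-admissible* if $E_w\ge0$ on $\mathbb R$. It is *removable* at level $\rho$ if $(x_w(0),E_w(0))\in\mathcal N$.

A family of motions is *continuous* if the number of terms is fixed and $\sigma,\omega_i,v_i$ depend continuously on a parameter in a compact interval.

**Lemma 2.** *Let $0\le\rho'<\rho$. If one member of a continuous family of $\rho'$-admissible motions is removable at level $\rho$, then all members are.*

**Lemma 3.** *Let $p$ be a dominant pole. If some motion $\Re(ve^{pt})$ is removable at level $\rho$, then $\rho$ is sufficient.*

**Lemma 4.** *Let $m=1$.*

*(a) The motion $\Re e^{st}$ is $\rho$-admissible if and only if $\rho\ge\kappa(s)$.*

*(b) If $\delta\in\mathcal{RH}_\infty$ satisfies $\delta n=d$ at every exponent of a motion, then the motion is $\|\delta\|_{H_\infty}$-admissible. In particular, $\delta(s)n(s)=d(s)$ implies $\kappa(s)\le\|\delta\|_{H_\infty}$.*

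*(c) If points $s_i$ in the ORHP converge to a point $j\omega$ and $\kappa(s_i)\le\rho'<\rho$, then $\Re e^{s_it}$ is removable at level $\rho$ for large $i$.*

The condition in (a) is the classical Pick condition at the nodes $s$ and $\bar s$.

## VI. Applications

### A. Magnetic levitation

The model in [1, Section VI-B] is
$$g(s)=\frac{b}{(\alpha^2-s^2)(\tau s+1)},\qquad b,\tau>0.$$
That paper reports $\alpha^2/b<\rho_*(g)\le(1+\alpha^2\tau^2)\alpha^2/b$.

Put $r=\sqrt{1+3\alpha^2\tau^2}$. The maximum in Corollary 1 occurs at $\sigma=(r-1)/(3\tau)$, and
$$\rho_1(g)=\frac{\alpha^2}{b}\cdot\frac{2(r+2)^2}{9(r+1)}
=\frac{\alpha^2}{b}\left(1+\frac{\alpha^2\tau^2}{4}+O(\alpha^4\tau^4)\right).$$
No causal controller of smaller gain stabilizes this plant. For any larger gain, a stable first-order periodic controller does.

### B. The cost of assuming time invariance

The plant $g=s/(s-1)^3$ violates the PIP, so $\rho_*(g)=\infty$. Its peak is at $\omega_p=1/\sqrt2$, where $\theta_g'(\omega_p)=2>\sqrt2\ge\mu_g$. Theorem 3(II) gives
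$$\rho_1(g)=1/\|g\|_{L_\infty}=3\sqrt3/2.$$

Large gaps also occur without finite zeros. For $g=1/(s-1)^N$, Corollary 1 gives $\rho_1(g)=1$, whereas
$$1+\rho_*(g)\ge\frac1{648}\left(\frac{648}{625}\right)^N.\tag{5}$$

To prove (5), let $\delta\in\mathcal{RH}_\infty$ stabilize $g$ with norm $\rho$. We may assume $\rho\le2^N$. The function
$$H(s)=\ln\frac{(1+\rho)|s+1|^N}{|(s-1)^N-\delta(s)|}$$
is harmonic and nonnegative in the ORHP. Harnack's inequality gives $3H(3)\le4H(4)$. Also,
$$H(3)\ge\ln(1+\rho)+(N-1)\ln2,\qquad H(4)\le\ln(1+\rho)+N\ln\tfrac53+\ln3.$$
These three inequalities yield (5).

## VII. Proofs of Main Results

### A. Proof of Proposition 1 and Theorem 1

We prove the conclusion of (I) for every $\rho$ below an insufficient level, and the conclusion of (II) for every sufficient $\rho$. Both results follow.

*Below an insufficient level.* Let $\bar\rho>\rho$ be insufficient, and let $x_0\ne0$ be a state from which the steering in Definition 2 is impossible. Take any solution from $x_0$ under a perturbation of gain at most $\rho$. Its energy at level $\bar\rho$, with $E(0)=0$, satisfies
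$$0\le(\bar\rho^2-\rho^2)\int_0^t|y|^2\le E(t)\le M|x(t)|^2.$$
The last inequality holds because otherwise Lemma 1 would complete the steering.

By observability, there is $c_0$ with
$$|x(\tau)|^2+\int_\tau^{\tau+1}|x|^2\le c_0\int_\tau^{\tau+1}(|y|^2+|u|^2).$$
For $t\ge1$, cover $[0,t]$ by unit subintervals that overlap at most twice. This gives
$$F(t):=|x_0|^2+\int_0^t|x|^2\le2c_0(1+\rho^2)\int_0^t|y|^2.$$
Hence $\dot F=|x|^2\ge2\beta F$ for $t\ge1$, with $\beta>0$ independent of the solution. Therefore $|x(t)|^2\ge2\beta|x_0|^2e^{2\beta(t-1)}$.

*At a sufficient level.* For $k\in L_2[0,T]$, the loop with (3) is a linear differential equation with integrable coefficients. Its transition matrix $\Phi_k$ over $[0,T]$ depends continuously on $k\in L_2$. By (4),
$$\partial(|x|^2+z^2)\le\left(2\|A\|+\|B\|^2+\rho^2\|C\|^2\right)|x|^2,$$
whatever $k$ is.

Let $\mathcal S_T$ be the closure of the set of these matrices over intervals of length at most $T$. The last inequality shows that $\mathcal S_T$ is compact. Concatenation gives $\mathcal S_T\mathcal S_{T'}\subset\mathcal S_{T+T'}$.

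*Step 1: the reset $R(x,z)=(x,0)$ belongs to $\mathcal S_1$.* Take a constant $k$ with $|k|=1/\tau$ on $[0,\tau]$, and let $\tau\to0$. By (4), $u$ stays bounded in $L_2$, so $x(\tau)-x(0)=O(\sqrt\tau)$. Moreover,
$$|z(\tau)|\le e^{-1/(2\tau)}|z(0)|+2\rho\tau\sup|y|\to0.$$

*Step 2: any given direction can be annihilated.* Given $x_0$, take a steering trajectory $(x,u,y,E)$ on $[0,T]$ from Definition 2. For $\epsilon>0$, set
$$z=\sqrt{\epsilon^2+E},\qquad k=(\rho y-u)/z.$$
Then $k\in L_2$, $u=\rho y-kz$, and
$$\dot z=\tfrac12k^{\mathsf T}(\rho y+u)=\rho k^{\mathsf T}y-\tfrac12|k|^2z.$$
Thus $(x,z)$ solves the loop equations, and $R\Phi_k(x_0,\epsilon)=0$. As $\epsilon\to0$, compactness yields $\Phi\in\mathcal S_T$ with $R\Phi(x_0,0)=0$.

*Step 3: rank reduction.* Put $\Psi_0=R$. If $\Psi_i\ne0$, choose a nonzero vector $(x_0,0)$ in its range. Set $\Psi_{i+1}=R\Phi\Psi_i$, with $\Phi$ from Step 2. The range remains in $\{z=0\}$ and the rank decreases. After at most $mN$ steps, we find that $0\in\mathcal S_{T_*}$ for some $T_*$.

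Consequently, some $k$ on an interval of length at most $T_*$ satisfies $\|\Phi_k\|<e^{-\beta T_*}$. By continuity and density, we can take $k$ piecewise constant and nowhere zero. Its periodic extension proves (II). ∎

### B. Proof of Theorem 2

Let $p$ denote a dominant pole.

*Lower bound in (I).* Let $\rho$ be sufficient and $0\le\sigma<\alpha$. Define $w=(\Re e^{pt},0,\dots,0)$ for $t\le0$, so that $u=0$ there. Continue $w$ by a steering trajectory from Definition 2, and then by zero.

The function $F(t)=\int_{-\infty}^t(\rho^2|y|^2-|u|^2)$ is nonnegative and eventually constant. It is $O(e^{2\alpha t})$ as $t\to-\infty$. Integration by parts gives $\int_{\mathbb R} e^{-2\sigma t}\dot F\,dt\ge0$. By Parseval's identity, this means
$$\int_{\mathbb R}\left(\rho^2|n|^2-|d|^2\right)|\hat w|^2\,\Big|_{s=\sigma+j\omega}\,d\omega\ge0,$$
where $\hat w\not\equiv0$ is the bilateral Laplace transform of $w$. This is impossible if $\rho\|g\|_\sigma<1$. Proposition 1 now gives $\rho_m\ge\varrho_\ell$.

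*Equality in (I).* Let $m\ge4$ and $\varrho_\ell<\rho'<\rho$. Put $Q=\rho'^2|n|^2-|d|^2$. Each line $\Re s=\sigma$ with $0\le\sigma\le\alpha$ contains a point where $Q>0$. On a line through a pole, the pole itself is such a point.

By compactness, there are $\alpha=\sigma_0>\dots>\sigma_q=0$ and $\omega_1,\dots,\omega_q$ with
$$Q(\sigma+j\omega_i)>0\quad\text{for }\sigma_i\le\sigma\le\sigma_{i-1}.$$

Identify the first four channels with $\mathbb C^2$, and set the others to zero. The motion
$$w(t)=e^{\sigma t}\left(\cos\psi\;e^{j\omega t},\ \sin\psi\;e^{j\omega't}\right)$$
has, at level $\rho'$, the energy
$$\frac{e^{2\sigma t}}{2\sigma}\left[\cos^2\!\psi\;Q(\sigma+j\omega)+\sin^2\!\psi\;Q(\sigma+j\omega')\right].\tag{6}$$

Start from $(e^{pt},0)$. For $i=1,\dots,q$, perform the following operations.

1. Give the idle complex channel the frequency $\omega_i$. This does not change the signal.
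2. Turn $\psi$ until only that channel is active.
3. Lower $\sigma$ from $\sigma_{i-1}$ to $\sigma_i$. When $i=q$, stop at a small positive $\sigma$.

By (6), operations 2 and 3 are continuous families of $\rho'$-admissible motions. As the final $\sigma$ tends to zero, $x_w(0)$ stays bounded and $E_w(0)\to\infty$. By Lemma 1, the final motion is removable at level $\rho$ when that $\sigma$ is small enough.

Lemma 2 carries removability back to $(e^{pt},0)$. Viewed in $\mathbb R^m$, this motion has the form $\Re(ve^{pt})$. Lemma 3 shows that $\rho$ is sufficient.

*Statement (II).* Let $\varrho_\gamma<\rho'<\rho$, and choose a path on which $\kappa\le\rho'$. By Lemma 4(a), the motions $\Re e^{\gamma(\lambda)t}$ with $\lambda<1$ are $\rho'$-admissible. By Lemma 4(c), one of them is removable at level $\rho$. Lemmas 2 and 3 show that $\rho$ is sufficient. Hence $\rho_1\le\varrho_\gamma$.

Next let $\delta=n_\delta/d_\delta\in\mathcal{RH}_\infty$ stabilize $g$. The polynomial $d\,d_\delta-\lambda n\,n_\delta$ has constant degree for $0\le\lambda\le1$. Follow a continuous root from $p$ at $\lambda=0$ until it first meets the imaginary axis. By Lemma 4(b), $\kappa\le\|\delta\|_{H_\infty}$ along this path. Hence $\varrho_\gamma\le\rho_*$.

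*Statement (III).* A horizontal segment across the strip $0\le\Re s\le\alpha$ that misses the zeros of $g$ shows that $\varrho_\ell<\infty$. Scale $g$ so that $\varrho_\ell=1$, and put $H=(126e^2)^N$.

**Claim:** *For $0<a\le\alpha$ and $\omega^-\in\mathbb R$, there is $\omega$ at distance at least $a$ from $0$ and from $\pm\omega^-$ such that $|1/g|\le H$ on the segment $[a/2,a]+j\omega$.*

To prove the claim, let $\varphi(t)=\ln(1+5a/|t|)$. Over a set of measure at least $2l$, the mean of a translate of $\varphi$ is at most the mean of $\varphi$ over $[-l,l]$. The latter is at most $1+\ln(1+5a/l)$.

Let $p_i$ and $z_i$ be the poles and zeros of $g$. By averaging, there is $\sigma'\in[a/2,a]$ with
$$\sum_i\varphi(\sigma'-\Re p_i)\le N\ln(21e).$$
Choose $s'=\sigma'+j\omega'$ with $|g(s')|\ge1$. The frequencies in $[\omega'-4a,\omega'+4a]$ that meet the distance requirement form a set of measure at least $2a$. One of them satisfies
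$$\sum_i\varphi(\omega-\Im z_i)\le N\ln(6e).$$
For $s$ on the resulting segment we have $|s-s'|\le5a$. Therefore
$$\frac{|s-p_i|}{|s'-p_i|}\le e^{\varphi(\sigma'-\Re p_i)},\qquad
\frac{|s'-z_i|}{|s-z_i|}\le e^{\varphi(\omega-\Im z_i)}.$$
Multiplying gives $|g(s')/g(s)|\le H$, which proves the claim.

Put $a_i=2^{-i}\alpha$ and $\omega_0=\Im p$. Obtain $\omega_{i+1}$ from the claim with $a=a_i$ and $\omega^-=\omega_i$. At stage $i$, pass from $\Re e^{(a_i+j\omega_i)t}$ to $\Re e^{(a_i+j\omega_{i+1})t}$ through their convex combinations, which are nonzero. Then lower the real part to $a_{i+1}$.

During the lowering, $\sigma\le|\omega|$, so $\kappa\le(1+\sqrt2)H$. For the convex combinations, let $S=\{a_i\pm j\omega_i,\ a_i\pm j\omega_{i+1}\}$ and define
$$\delta=\sum_{s\in S}\frac{d(s)}{n(s)}\,\frac{B_s}{B_s(s)},\qquad
B_s(\xi)=\prod_{r\in S\setminus\{s\}}\frac{\xi-r}{\xi+\bar r}.$$
By conjugate symmetry $\delta\in\mathcal{RH}_\infty$, and $\delta n=d$ on $S$.

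At stage $0$, the terms for $p$ and $\bar p$ vanish. Every other node has $|d/n|\le H$ and lies at distance at least $a_i$ from the remaining nodes, so $|B_s(s)|\ge5^{-3/2}$. Thus $\|\delta\|_{H_\infty}\le4\cdot5^{3/2}H<45H$. By Lemma 4(a) and (b), all the motions used are $45H$-admissible.

The points $a_i+j\omega_i$ are bounded, because $g$ is strictly proper and $|g|\ge1/H$ at them. A subsequence therefore converges to a point of the imaginary axis. Lemmas 4(c), 2 and 3 show that every level above $45H$ is sufficient. ∎

### C. Proof of Theorem 3

Scale $g$ so that $\|g\|_{L_\infty}=1$.

*Statement (I).* Take a spectral factorization
$$d(s)d(-s)-n(s)n(-s)=\phi(s)\phi(-s).$$
Here $\phi=\phi_0\phi_1$ has degree $N$, both factors are real and monic, $\phi_1$ is Hurwitz, and the zeros of $\phi_0$ are $\pm j\omega_p$, possibly repeated. Then
$$\Pi(s,r)=\frac{\phi(s)\phi(r)+n(s)n(r)-d(s)d(r)}{s+r}$$
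is a symmetric polynomial of degree less than $N$ in each variable. Let $P$ be its coefficient matrix, as in [16], and put $v=\phi(\partial)w$. Comparing coefficients gives
$$\partial(x^{\mathsf T}Px)=v^2+y^2-u^2.\tag{7}$$

*Step 1: the critical sinusoid.* We have $|\phi(\sigma+j\omega_p)|^2=O(\sigma^2)$. Letting $\sigma\to0$ in $\Pi(\sigma+j\omega_p,\sigma-j\omega_p)$ and using (2) gives
$$\Pi(j\omega_p,-j\omega_p)=|d(j\omega_p)|^2\theta_g'(\omega_p).$$
If $\omega_p>0$, we also have
$$|\Pi(j\omega_p,j\omega_p)|=\frac{|n(j\omega_p)^2-d(j\omega_p)^2|}{2\omega_p}=|d(j\omega_p)|^2\mu_g.$$

Consider $w=\Re(be^{j\omega_pt})$ with $b\ne0$, where $b$ is real if $\omega_p=0$. Along this signal,
$$x^{\mathsf T}Px=\tfrac12|b|^2\Pi(j\omega_p,-j\omega_p)+\tfrac12\Re\left[b^2\Pi(j\omega_p,j\omega_p)e^{2j\omega_pt}\right].$$
In both cases $\omega_p>0$ and $\omega_p=0$, this is nonnegative for all $t$ exactly when $\theta_g'(\omega_p)\ge\mu_g$. It remains to derive that nonnegativity from $\rho_1=1$.

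*Step 2: long trajectories with $x^{\mathsf T}Px\ge0$.* Let $x_0$ be the state at time zero of $\Re e^{pt}$, where $p$ is a dominant pole. Integrating (7) over $(-\infty,0]$ gives $V_0:=x_0^{\mathsf T}Px_0>0$.

For $\epsilon>0$, the level $\sqrt{1+\epsilon}$ is sufficient. Along a steering trajectory from $x_0$, the function $V=x^{\mathsf T}Px-E$ satisfies $\dot V=v^2-\epsilon y^2$. It starts at $V_0$ and ends at a nonpositive value. Let $T_\epsilon$ be its first zero. Then $x^{\mathsf T}Px\ge E\ge0$ on $[0,T_\epsilon]$, and
$$V_0+\int_0^{T_\epsilon}v^2=\epsilon\int_0^{T_\epsilon}y^2.$$

Put $\eta=\phi_0(\partial)w$. It solves the stable equation $\phi_1(\partial)\eta=v$, with initial data fixed by $x_0$. Hence, for a constant $c$ independent of $\epsilon$,
$$1+\int_0^{T_\epsilon}(v^2+\eta^2)\le c\,\epsilon\int_0^{T_\epsilon}|x|^2.\tag{8}$$

The state obeys $\dot x=A_\phi x+Bv$, where $A_\phi$ is the companion matrix of $\phi$. If $T_\epsilon$ stayed bounded along a sequence $\epsilon\to0$, then $\int|x|^2$ would be $O(1+\int v^2)$, contradicting (8). Thus $T_\epsilon\to\infty$.

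*Step 3: passage to the limit.* Fix $l>0$, and divide $[0,T_\epsilon]$ into intervals with lengths between $l$ and $2l$. By (8), one of these intervals, $I$, satisfies
$$\int_I(v^2+\eta^2)<c\,\epsilon\int_I|x|^2.$$
Translate $I$ so that it starts at zero, and rescale the trajectory so that $\int_I|x|^2=1$. As $\epsilon\to0$, the signals $v$ and $\eta$ tend to zero in $L_2$. So $x(t)=e^{A_\phi t}x(0)+o(1)$ uniformly on $I$, and $|x(0)|$ stays bounded and bounded away from zero.

A subsequence therefore converges to a nonzero solution of $\phi_0(\partial)w=0$ with $x^{\mathsf T}Px\ge0$ on $[0,l]$. Normalize it by $|x(0)|=1$ and let $l\to\infty$. Compactness gives a nonzero solution with $x^{\mathsf T}Px\ge0$ on $[0,\infty)$.

Write this solution as $\Re(q(t)e^{j\omega_pt})$, where $q$ is a polynomial with leading term $bt^i$, real if $\omega_p=0$. The difference between $t^{-i}x(t)$ and the state of $\Re(be^{j\omega_pt})$ tends to zero. The latter state is periodic or constant, so it satisfies $x^{\mathsf T}Px\ge0$ at all times. Step 1 now proves (I).

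*Statement (II).* Only sufficiency remains. Take $f$ from (1) and put $L=fg$. Then $|L|\le1$ on the imaginary axis and $L(j\omega_p)=1$. Since the gain of $L$ is stationary at the peak,
$$L'(j\omega_p)=\theta_g'(\omega_p)-\mu_g\ge0.$$

Write $L(s)=1+b(s-j\omega_p)^i+\cdots$ with $b\ne0$. There are $i$ arcs leaving $j\omega_p$ on which $L$ is real and increases from $1$. Their directions $e^{j\psi}$ are the solutions of $be^{ji\psi}>0$. At least one direction points into the ORHP:

- If $i=1$, then $b>0$.
- If $i=2$, the two directions are opposite. They cannot be $\pm j$, because $|L|\le1$ on the axis.
- If $i\ge3$, consecutive directions are less than $\pi$ apart.

Write $L=n_L/d_L$ in lowest terms. Continue this arc as a continuous root of $d_L-n_L/\lambda$ while $\lambda$ increases to infinity. The degree is constant, so the root stays bounded. It cannot meet the axis, where $|L|\le1<\lambda$. It therefore ends at an unstable pole of $g$, which is dominant by assumption.

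Lemma 4(b), applied to $\delta=f/\lambda$, gives $\kappa\le1$ along this path. By Theorem 2, $1\le\varrho_\ell\le\rho_1\le\varrho_\gamma\le1$.

*Statement (III).* The function $\ln\|g\|_\sigma$ is convex on $[0,\alpha)$. By Danskin's theorem and (2), its right derivative at zero is $\theta_g'(\omega_p)$. It is therefore minimal at zero exactly when $\theta_g'(\omega_p)\ge0$. Apply Theorem 2(I). ∎

## VIII. Conclusion

Unlike the stability radius, the instability radius depends on whether the perturbation may vary in time. Once time variation is allowed, neither nonlinearity nor additional states lower it further. We obtained an exact formula for four or more copies of any plant in our class, and for one copy of a plant with real poles and no finite zeros. For single-peaked plants whose unstable poles share their real part, the PCR alone decides whether the small-gain bound is exact.

A general formula for one copy remains open. So does the question whether the factor $K^N$ in Theorem 2(III) can be replaced by a constant.

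## Appendix

### A. Proof of Lemma 1

By controllability, an input depending linearly on $x$ drives $x$ to zero in unit time with $\int|u|^2\le M|x|^2$. This proves the second assertion.

Now take a steering input for a pair in $\mathcal N$, and apply it from a nearby pair. The energy remains positive, and the terminal pair satisfies $E>M|x|^2$. Hence $\mathcal N$ is open. ∎

### B. Proof of Lemma 2

We first record a fact that is used again in Appendix C.

**Fact.** *Let $w$ be a removable motion with growth rate $\sigma$. Suppose that a trajectory has $E>0$ on $[0,\infty)$, $x-x_w=o(e^{\sigma t})$ and $E-E_w=o(e^{2\sigma t})$. Then it starts in $\mathcal N$.*

Indeed, $(e^{-\sigma t}x_w(t),e^{-2\sigma t}E_w(t))$ is a trigonometric polynomial. It returns arbitrarily close to its initial value at arbitrarily large times. Since $\mathcal N$ is open, $(e^{-\sigma t}x(t),e^{-2\sigma t}E(t))\in\mathcal N$ for some $t$. The invariance properties of $\mathcal N$ give the Fact.

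Let $w_\lambda$ be the family in the lemma. At level $\rho$ and for $t\ge0$,
$$E_\lambda(t)\ge(\rho^2-\rho'^2)\int_{-\infty}^0|y_\lambda|^2.$$
The integral is positive. Otherwise admissibility would force $u_\lambda=y_\lambda=0$ on $(-\infty,0]$, and hence $w_\lambda=0$. The integral is also continuous in $\lambda$. So $E_\lambda(t)\ge e_0>0$ for all $\lambda$ and all $t\ge0$.

Suppose that $w_\nu$ is removable. From $(x_\lambda(0),E_\lambda(0))$, apply the input $u_\nu+\tilde u$. Here $\tilde u$ is supported in $[0,1]$, depends linearly on $x_\lambda(0)-x_\nu(0)$, and drives that difference to zero. For $t\ge1$, we then have $x=x_\nu$, and $E-E_\nu$ is constant.

By uniform continuity, there is $\epsilon>0$, independent of $\nu$, such that $|\lambda-\nu|<\epsilon$ implies $|E-E_\nu|<e_0$ at all times. The Fact then shows that $w_\lambda$ is removable. Finitely many such steps cover the parameter interval. ∎

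### C. Proof of Lemma 3

Consider the motions $w_v=\Re(ve^{pt})$ with $v\ne0$, where $v$ is taken real if $p$ is real. They have $u=0$, so they are $0$-admissible. The set of these $v$ is connected up to sign. By Lemma 2 and sign invariance, every $w_v$ is removable.

Form a monic real polynomial $d_\epsilon$ from $d$ as follows. Keep one copy of $p$, and one of $\bar p$ if it is distinct, and shift all other roots by $-\epsilon$. The state feedback $u=(d-d_\epsilon)(\partial)w$ tends to zero with $\epsilon$. For $\epsilon>0$, every closed-loop solution is $w_v+o(e^{\alpha t})$, together with its derivatives. The coefficient $v$ is nonzero unless the initial state lies in a proper subspace $Z$.

By observability, there is $c>0$ such that, with $u=0$, the energy gained on $[t,t+1]$ is at least $2c|x(t+1)|^2$. Fix $\epsilon>0$ so small that, under the feedback,
$$E(t+1)-E(t)\ge c|x(t+1)|^2,$$
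$$E(t+\tau)-E(t)\ge-\tfrac c2|x(t)|^2\qquad(0\le\tau\le1).$$
By induction, a trajectory that starts with $E\ge c|x|^2>0$ keeps $E>0$ forever. If it also starts with $x\notin Z$, the Fact shows that it starts in $\mathcal N$.

Now take any $x(0)\ne0$ with $E(0)=0$. The input $u=0$ gives $E(1/2)>0$ and $E(1)\ge2c|x(1)|^2$. By controllability, an arbitrarily small change of the input on $[1/2,1]$ ensures $x(1)\notin Z$. A small enough change preserves $E\ge0$ and $E(1)\ge c|x(1)|^2$. Then $(x(1),E(1))\in\mathcal N$, so $\rho$ is sufficient. ∎

### D. Proof of Lemma 4

(a) The cases $\omega=0$ and $n(s)=0$ are immediate. Otherwise,
$$\frac{4e^{-2\sigma t}E_w(t)}{|n(s)|^2}=\frac{\rho^2-|h|^2}{\sigma}+\Re\frac{(\rho^2-h^2)e^{2j\omega t}}{s}.$$
This is nonnegative for all $t$ exactly when $|s|(\rho^2-|h|^2)\ge\sigma|\rho^2-h^2|$. Since
$$|\rho^2-h^2|^2=(\rho^2-|h|^2)^2+4\rho^2(\Im h)^2,$$
the condition is equivalent to $\rho^2-|h|^2\ge2\chi\rho$, that is, to $\rho\ge\kappa(s)$.

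(b) Along the motion, $y$ is square integrable on every half line $(-\infty,t]$, and $u$ is the response of $\delta$ to $y$. Causality gives $\int_{-\infty}^tu^2\le\|\delta\|_{H_\infty}^2\int_{-\infty}^ty^2$.

(c) Since $\kappa\ge|d/n|$, we have $|d(j\omega)|\le\rho'|n(j\omega)|$. Coprimeness gives $n(j\omega)\ne0$. The outputs $y_i$ thus converge pointwise to the nonzero sinusoid or constant $\Re(n(j\omega)e^{j\omega t})$. By (a) and Fatou's lemma,
$$E_i(0)\ge(\rho^2-\rho'^2)\int_{-\infty}^0y_i^2\to\infty.$$
The states $x_i(0)$ remain bounded, so Lemma 1 applies. ∎

## References

[1] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization – phase change rate maximization," arXiv:2202.09500.

[2] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[3] S. Hara, T. Iwasaki, and Y. Hori, "Robust instability analysis with application to neuronal dynamics," arXiv:2003.01868.

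[4] C.-Y. Kao et al., "Exact instability radius of discrete-time LTI systems," arXiv:2407.02802.

[5] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Robust instability radius for networked dynamical systems: Upper and lower bounds," arXiv:2608.18561.

[6] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Exact robust instability analysis for networked dynamical systems with biological application," arXiv:2608.18553.

[7] R. W. Brockett and H. B. Lee, "Frequency-domain instability criteria for time-varying and nonlinear systems," *Proc. IEEE*, vol. 55, 1967.

[8] S. Takeda and A. R. Bergen, "Instability of feedback systems by orthogonal decomposition of $L_2$," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[9] A. Padoan, F. Forni, and R. Sepulchre, "The $\mathcal H_{\infty,p}$ norm as the differential $\mathcal L_{2,p}$ gain of a $p$-dominant system," arXiv:1909.12202.

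[10] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[11] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[12] K. Poolla, P. Khargonekar, A. Tikku, J. Krause, and K. Nagpal, "A time-domain approach to model validation," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[13] J.-P. Aubin, H. Frankowska, and C. Olech, "Controllability of convex processes," *SIAM J. Control Optim.*, vol. 24, 1986.

[14] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[15] H. Bercovici, C. Foias, and A. Tannenbaum, "Structured interpolation theory," *Operator Theory: Advances and Applications*, vol. 47, 1990.

[16] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, 1998.
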